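# A One-Phase Proof That Distillation Speeds Up Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Schmidt and Duchi (2026) show that, in high-dimensional rank-1 matrix approximation, gradient descent reaches a prescribed accuracy at least as soon with a low-rank teacher as with the true target. Their proof combines four stopping times in a three-case comparison. We replace these with one linear recursion, obtained by bounding a convex function by its chord, and evaluate it at one time. The shorter argument also gives a stronger theorem: distillation saves order $\log n$ steps in dimension $n$, with probability as close to one as desired. We add a self-contained proof, along classical lines, of their companion theorem on online SGD for generalized linear models.

## 1 INTRODUCTION

In knowledge distillation, a small student model is fit to the outputs of a larger teacher (Hinton et al., 2015). One line of theory locates the benefit in statistical accuracy (Menon et al., 2021), and another in the behavior of the optimizer (Phuong and Lampert, 2019; Safaryan et al., 2023). Xie, Schmidt and Duchi (2026), henceforth XSD, isolate the second effect in two models where distillation leaves the student's limit unchanged.

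For generalized linear models (GLMs), their result is an application of the central limit theorem for averaged SGD. For rank-1 approximation, they need a new global analysis of a nonconvex iteration, and we take the resulting separation (their Theorem 4.2) as the main theorem. Its proof separately times the decay of two groups of coordinates, the growth of the norm, and a final local phase. Does the trajectory have to be divided at all?

We show that it does not. The inverse square of the leading coordinate obeys a linear inequality from the first step onward, and it controls the distance to the optimum. We prove the following.

- **Rank-1 convergence.** One error bound holds at every step (Lemma 2). It shows that both students converge to the same minimizer, without a saddle-avoidance theorem (Theorem 1).
- **Rank-1 separation.** Evaluating that bound once proves the main theorem (Theorem 2). We drop one of its two spectral hypotheses, quantify the gap, and raise the probability from a constant to $1-\delta$.
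- **Online SGD for GLMs.** To cover both models, we prove the efficiency theorem without citing the Polyak–Juditsky theorem (Theorem 3). This part condenses known arguments, and we claim no new method for it.

## 2 PRELIMINARIES

We recall the two models and identify the earlier ideas that our proofs use.

### 2.1 Knowledge Distillation

Each model compares two students that run the same algorithm. The supervised student sees the true target. The distilled student sees only the output of a teacher that has been fit optimally over a larger class.

#### 2.1.1 Related Work

XSD give the only earlier proof of the separation that we know. We keep their argument that the norm stays bounded, and apply it from below as well. Our supervised lower bound is their angle estimate, written for the cosine. We replace their distillation upper bound, with its four times and three tuning constants, and the case analysis that follows it.

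Chen et al. (2019) analyze randomly initialized gradient descent through the ratio between the signal and its orthogonal complement. Chen et al. (2023, Section 2.1) record the contraction of this ratio for rank-1 matrix approximation. We use that contraction, as XSD do. Both works divide the global trajectory into stages.

Yan et al. (1994) solve Oja's flow, a continuous-time relative of our iteration, through a Riccati equation. Passing to an inverse square is likewise the classical way to linearize a cubic Bernoulli differential equation. Our observation is that convexity preserves this linearization, as an inequality, at a fixed positive step size.

### 2.2 Low Rank Approximation of a Matrix

Let $M$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$, and put $\Delta_i=\lambda_1-\lambda_i$. For $1\le r<n$, the teacher outputs the truncation $M'$ of $M$ to its top $r$ eigenvalues.

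Starting from a common point $x_0$, the supervised iterates $w_t$ and distilled iterates $u_t$ follow gradient descent on $\frac14\|xx^T-M\|_F^2$ and $\frac14\|xx^T-M'\|_F^2$, respectively. In a shared orthonormal eigenbasis, both updates read

$$x_{i,t+1}=\bigl(1+\eta(\mu_i-\|x_t\|^2)\bigr)\,x_{i,t}. \tag{1}$$

Here $\mu_i=\lambda_i$ for $w$, and $\mu_i=\lambda_i\mathbf 1\{i\le r\}$ for $u$.

#### 2.2.1 Notation

Vector norms are Euclidean. The minimizer nearest to $x_0$ is $x^*=\operatorname{sign}(x_{1,0})\sqrt{\lambda_1}\,e_1$. Following XSD, define the hitting time and the imbalance by

$$T(x)=\min\{t:\|x_t-x^*\|^2<\lambda_1\varepsilon\},\qquad \operatorname{Im}(x_t)=\frac{\|x_{2:n,t}\|^2}{x_{1,t}^2}.$$

Replacing $(x,M,\eta)$ by $(\pm x/\sqrt{\lambda_1},\,M/\lambda_1,\,\eta\lambda_1)$ preserves (1) and $T$. We call the problem *normalized* when $\lambda_1=1$ and $x_{1,0}>0$, so that $x^*=e_1$.

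### 2.3 MLE in Generalized Linear Models

Let $(x,y)$ follow a GLM with convex log-partition function $b$ and inverse link $h=b'$. The teacher supplies the label $y'=h(x^T\theta^*)=\mathbb E[y\mid x]$. The student sees the vector $v$ of the first $d$ covariates. With label $\tilde y\in\{y,y'\}$, its loss is $b(v^T\gamma)-\tilde y\,v^T\gamma$, with gradient

$$G(\gamma)=(h(v^T\gamma)-\tilde y)\,v.$$

Online SGD sets $\gamma_t=\gamma_{t-1}-\eta_tG_t(\gamma_{t-1})$, where the $G_t$ come from independent samples. We write $\bar\alpha_t$ and $\bar\beta_t$ for the average $t^{-1}\sum_{j<t}\gamma_j$ under the labels $y$ and $y'$, respectively.

## 3 LOW RANK APPROXIMATION

This section states the main theorem and the two estimates behind it. The proofs are in Appendix A.

### 3.1 Convergence Analysis

XSD require $\eta<1/(L(\lambda_1+1))$ for some $L\ge4$. We use only its consequence $\eta\lambda_1\le1/4$.

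**Theorem 1 (Common limit).** *If $0<\eta\lambda_1\le1/4$, $\|x_0\|^2\le\lambda_1$ and $x_{1,0}\ne0$, then $w_t\to x^*$ and $u_t\to x^*$.*

This contains Theorem 4.1 of XSD, which they derive from a theorem of Panageas and Piliouras (2017). We next bound how quickly each student approaches the limit.

**Lemma 1 (Supervised learning).** *In the normalized problem, let $0<\eta\le1/4$, $0<\sigma\le\lambda_n$ and $\sigma\le\|x_0\|^2\le1$. For $0<\varepsilon\le1+\sigma/2$,*

$$T(w)\ge\frac{\log\bigl(\sigma/(4x_{1,0})\bigr)}{\log\bigl(1/(1-\eta\Delta_n)\bigr)}.$$

**Lemma 2 (Knowledge distillation).** *In the normalized problem, let $0<\eta\le1/4$ and $\|x_0\|\le1$. Put $\rho=(1+\eta)^{-2}$ and $q=\rho(1+\eta\lambda_2)^2$. For every $t\ge0$,*

$$\|u_t-e_1\|^2\le(t+1)B_t,\qquad B_t:=\frac{\rho^t+q^t\|x_{2:r,0}\|^2}{x_{1,0}^2}.$$

*The bound also holds for $r=n$, in which case $u=w$.*

Lemma 2 comes from the potential $z_t=u_{1,t}^{-2}-1$, which dominates the squared error and satisfies

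$$z_{t+1}\le\rho\,z_t+(1-\rho)\operatorname{Im}(u_t). \tag{2}$$

When $u_{1,t}$ is small, decay of $z_t$ is exponential growth of the signal. When $u_{1,t}$ is near one, it is linear convergence. Inequality (2) therefore covers both regimes, and we never need to locate the transition between them.

**Theorem 2 (Main theorem).** *Let $0<\eta\lambda_1\le1/4$, and draw $x_0\sim\mathcal N(0,(k\lambda_1/n)I_n)$ with $k\in(0,1)$. Suppose that*

$$(1+\eta\lambda_1/2)(1-\eta\Delta_n)>1, \tag{3}$$

*and set $c=\max\{6,\lambda_1/\Delta_2\}$. For each $\delta\in(0,1)$ there is a constant $C$, depending only on $\delta$, $k$, $\eta\lambda_1$ and $c$, with the following property. If $0<\varepsilon\le1$ and $n\ge C(r/\varepsilon)^c$, then with probability at least $1-\delta$,*

$$T(w)-T(u)\ge\frac{\log n}{5\eta\lambda_1}.$$

For a given teacher rank $r$, Theorem 4.2 of XSD asserts that some $c>0$ gives $T(w)\ge T(u)$ with constant probability once $n=\Omega(\varepsilon^{-c})$. It assumes (3) and also $\Delta_n<L\lambda_1/(L+1)$, which we do not need. Their proof involves $\log(1-\varepsilon)$ and so concerns $\varepsilon<1$. Since their statement formally allows any $\varepsilon>0$, Appendix A.4 treats $\varepsilon>1$ as well.

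The separation is a comparison of two growth rates. In the normalized problem, both students start with a signal of order $n^{-1/2}$. Condition (3) limits the supervised cosine to growth by a factor $1+\eta/2$ per step, while (2) gives the distilled signal the rate $1+\eta$. After about $3\log n/(4\eta)$ steps, only the distilled student has arrived.

## 4 GENERALIZED LINEAR MODELS

We now turn to Theorems 3.1 and 3.2 of XSD. The proof is in Appendix B.

**Assumption 1 (Smoothness and convexity).** For each choice of label, the following hold.

1. The population loss has a positive definite Hessian at its minimizer.
2. The per-sample loss is $C^2$. Near that minimizer, its gradient and Hessian differ from their values at the minimizer by at most an integrable random multiple of the distance to it.
3. For some $K$ and all $\gamma$, $\mathbb E\|G(\gamma)\|^2\le K(1+\|\gamma\|^2)$.

**Assumption 2 (Step sizes).** The steps are positive, $(\eta_t-\eta_{t+1})/\eta_t=o(\eta_t)$, $\sum_t\eta_t/\sqrt t<\infty$, and $\sum_t\eta_t^2<\infty$.

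These are the conditions of XSD, who use square summability in their proof without listing it. It is automatic for nonincreasing steps, since then $\eta_t\sqrt t\le\sum_j\eta_j/\sqrt j$.

**Theorem 3 (Efficiency).** *Under Assumptions 1 and 2, the two population losses have the same minimizer $\gamma^*$, and $\bar\alpha_t,\bar\beta_t\to\gamma^*$ almost surely. Put*

$$H=\mathbb E[h'(v^T\gamma^*)vv^T],\quad \Sigma=\mathbb E[(h(v^T\gamma^*)-y)^2vv^T],\quad \Sigma'=\mathbb E[(h(v^T\gamma^*)-y')^2vv^T].$$

*Then*

$$\sqrt t(\bar\alpha_t-\gamma^*)\xrightarrow{d}\mathcal N(0,H^{-1}\Sigma H^{-1}),\qquad \sqrt t(\bar\beta_t-\gamma^*)\xrightarrow{d}\mathcal N(0,H^{-1}\Sigma'H^{-1}),$$

*and $\Sigma-\Sigma'=\mathbb E[\operatorname{Var}(y\mid x)vv^T]\succeq0$.*

In particular, the covariances agree exactly when $\operatorname{Var}(y\mid x)=0$ almost surely on $\{v\neq0\}$.

## 5 CONCLUSION

The rank-1 separation follows from a norm bound, two angle estimates and a chord inequality. The last of these removes the need for phases and yields a gap that grows with the dimension.

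We have not optimized the exponent $c$, and we do not claim that it improves on the one implicit in the proof of XSD. We also do not revisit their finite-dataset GLM results. It would be interesting to find a matrix version of (2) for students of higher rank.

# Appendix

## A Deferred proofs for Section 3

We work in the normalized problem and write $s_t=\|x_t\|^2$ for the trajectory under discussion.

**Norm bound.** *If $0\le\sigma\le\min_i\mu_i$ and $s_0\in[\sigma,1]$, then $s_t\in[\sigma,1]$ and $x_{1,t}>0$ for all $t$.*

*Proof.* For $\mu\in[0,1]$, the function $f_\mu(s)=s(1+\eta(\mu-s))^2$ fixes $\mu$. It increases on $[0,1]$, since

$$f_\mu'(s)=(1+\eta(\mu-s))(1+\eta(\mu-3s))>0.$$

If $s_t\in[\sigma,1]$, then every factor in (1) is positive and

$$\sigma=f_\sigma(\sigma)\le f_\sigma(s_t)\le s_{t+1}\le f_1(s_t)\le f_1(1)=1.\qquad\blacksquare$$

### A.1 Proof of Lemma 1

The factor for $i=1$ in (1) is at least one, and every other factor falls short of it by at most $\eta\Delta_n$. Each factor is therefore at least $1-\eta\Delta_n$ times the first. Hence the cosine $p_t=w_{1,t}/\|w_t\|$ satisfies

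$$p_t\le(1-\eta\Delta_n)^{-t}p_0\le(1-\eta\Delta_n)^{-t}\,x_{1,0}/\sqrt\sigma.$$

For $t$ up to the claimed bound, this gives $p_t\le\sqrt\sigma/4$. Since $\|w_t\|\ge\sqrt\sigma$,

$$\|w_t-e_1\|^2=1+\|w_t\|\bigl(\|w_t\|-2p_t\bigr)\ge1+\sigma/2\ge\varepsilon.\qquad\blacksquare$$

### A.2 Proofs of Lemma 2 and Theorem 1

The norm bound with $\sigma=0$ gives $s_t\le1$. One step multiplies $|u_{i,t}|/u_{1,t}$ by the positive number

$$1-\frac{\eta(1-\mu_i)}{1+\eta(1-s_t)}\le\frac{1+\eta\mu_i}{1+\eta}.$$

The right side is at most $\sqrt q$ for $2\le i\le r$, and equals $\sqrt\rho$ for $i>r$. As $\|x_0\|\le1$, it follows that $\operatorname{Im}(u_t)\le B_t$.

The function $s\mapsto(1+\eta(1-s))^{-2}$ is convex on $[0,1]$, with endpoint values $\rho$ and $1$. It lies below its chord $\rho+(1-\rho)s$. With $z_t=u_{1,t}^{-2}-1$, we obtain

$$1+z_{t+1}=\frac{(1+\eta(1-s_t))^{-2}}{u_{1,t}^2}\le\frac{\rho+(1-\rho)s_t}{u_{1,t}^2}=\rho(1+z_t)+(1-\rho)\bigl(1+\operatorname{Im}(u_t)\bigr),$$

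which is (2).

We claim that $z_t\le(t+1)B_t$. This holds at $t=0$. Since $1-\rho\le\rho\le q$, the inductive step is

$$z_{t+1}\le\rho(z_t+B_t)\le(t+2)\rho B_t\le(t+2)B_{t+1}.$$

Finally, the convex function $a\mapsto a^{-2}$ lies above its tangent at $a=1$, so

$$\|u_t-e_1\|^2=s_t+1-2u_{1,t}\le2(1-u_{1,t})\le z_t.$$

Nothing here uses $r<n$, and Lemma 2 follows. Because $\rho\le q<1$, we have $(t+1)B_t\to0$. Applying this with the given $r$ and with $r=n$ proves Theorem 1. $\blacksquare$

### A.3 Proof of Theorem 2

We have $n\ge C$, so we may take $n$ large by enlarging $C$. Write $x_0=\pm\sqrt{k/n}\,g$ with $g$ standard Gaussian, and let $K=4/\delta$. Each of the conditions

$$|g_1|\ge1/K,\qquad |g_1|\le K,\qquad \|g_{2:r}\|^2\le Kr,\qquad k/2\le\|x_0\|^2\le1$$

fails with probability at most $1/K$. The first uses that the Gaussian density is below $1/2$, and the next two use Markov's inequality. The last uses Chebyshev's inequality, as $\|x_0\|^2$ has mean $k$ and variance $2k^2/n$. Assume that all four hold.

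Condition (3) forces $\Delta_n<1/2$, so Lemma 1 applies with $\sigma=k/2$. It also gives $\log(1/(1-\eta\Delta_n))<\log(1+\eta/2)<\eta/2$. Thus

$$T(w)\ge\frac2\eta\log\frac{k\sqrt n}{8K}=\frac{\log n}{\eta}-O(1).$$

Set $\tau=\lceil3\log n/(4\eta)\rceil$. Since $1+\eta\le5/4$,

$$\sqrt\rho=1-\frac{\eta}{1+\eta}\le e^{-4\eta/5},\qquad \sqrt q=1-\frac{\eta\Delta_2}{1+\eta}\le e^{-4\eta\Delta_2/5}.$$

Hence $\rho^\tau\le n^{-6/5}$ and $q^\tau\le n^{-6\Delta_2/5}$, and Lemma 2 gives

$$\|u_\tau-e_1\|^2\le(\tau+1)\Bigl(\frac{K^2}{k}\,n^{-1/5}+K^3r\,n^{-6\Delta_2/5}\Bigr)\le C_1r\,n^{-1/c}.$$

The last inequality holds with $C_1=C_1(\delta,k,\eta,c)$, because $\tau=O(\log n)$ and both powers of $n$ are at most $n^{-6/(5c)}$.

If $C>C_1^c$, the right side is less than $\varepsilon$, so $T(u)\le\tau$. For $C$ large enough,

$$T(w)-T(u)\ge\frac{\log n}{4\eta}-O(1)\ge\frac{\log n}{5\eta}.\qquad\blacksquare$$

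### A.4 Tolerances above one

When $\varepsilon>1$, the target ball contains the origin. We check that, for fixed $r$, the inequality $T(w)\ge T(u)$ still holds with probability at least $1-\delta$ when $n=\Omega(\varepsilon^{-c})$. For $\varepsilon\le1+k/4$, the preceding proof applies to all large $n$.

Suppose that $\varepsilon>1+k/4$. Let $a_t$ and $b_t$ be the orbits of $k$ under $f_0$ and $f_{1/2}$. Then $a_t\downarrow0$, and $a_t<b_t$ for $t\ge1$. Fix $t_1$ with $a_{t_1}<k/4$.

Up to time $t_1$, no coordinate grows by more than the factor $(1+\eta)^{t_1}$ when $\|x_0\|\le1$. So as $n\to\infty$, the first $r$ coordinates of both students tend to zero in probability, while $s_0\to k$. By (1) and $\lambda_n>1/2$,

$$\|u_t-e_1\|^2=1+a_t+o_P(1),\qquad \|w_t-e_1\|^2\ge1+b_t-o_P(1)\qquad(t\le t_1).$$

With probability tending to one, $u$ thus enters the ball by time $t_1$ and is no farther from $e_1$ than $w$ at any step up to $t_1$. This gives $T(u)\le T(w)$ for $n\ge n_0$, with $n_0$ independent of $\varepsilon>1$.

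Lastly, if $\varepsilon>1+1/\delta$, Markov's inequality gives $T(u)=T(w)=0$ with probability at least $1-\delta$ in every dimension. So $n\ge n_0(1+1/\delta)^c\varepsilon^{-c}$ suffices for all $\varepsilon>1$. $\blacksquare$

## B Deferred proof for Section 4

The proof follows the plan of Polyak and Juditsky (1992), with the supermartingale of Robbins and Siegmund (1971). We sum the weights to infinity, as in perturbed-state arguments (Kushner and Yin, 2003), so that they do not depend on the horizon.

### B.1 Proof of Theorem 3

**Comparing the labels.** The two stochastic gradients differ by $(y-y')v$, which has conditional mean zero given $x$. They therefore have the same mean $\bar G(\gamma)$, and the two losses share $\gamma^*$ and $H$. The distilled gradient is a function of $x$, so the cross term in the second moment vanishes. This gives $\Sigma-\Sigma'=\mathbb E[\operatorname{Var}(y\mid x)vv^T]$.

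Now fix either label and write $D=\gamma-\gamma^*$. After enlarging $K$, we have for all $\gamma$

$$\mathbb E\|G(\gamma)\|^2\le K(1+\|D\|^2),\qquad \|\bar G(\gamma)-HD\|\le K\|D\|^2. \tag{4}$$

The second bound follows from Taylor's formula near $\gamma^*$, and from the first bound elsewhere. We need two further facts.

- For each $R$ there is $m>0$ such that $D^T\bar G(\gamma)\ge m\|D\|^2$ whenever $\|D\|\le R$. Near $\gamma^*$ this follows from (4). It extends outward because, by convexity, the radial derivative is nondecreasing along rays from $\gamma^*$.
- The function $\omega(\gamma)=\mathbb E\|G(\gamma)-G(\gamma^*)\|^2$ tends to zero as $\gamma\to\gamma^*$. Indeed, $h$ is monotone, so on a cube around $\gamma^*$ the norm $\|G(\gamma)\|$ is largest at a vertex. By (4), dominated convergence applies.

Assumption 2 gives $\eta_t\to0$ and $1/\eta_{t+1}-1/\eta_t\to0$. Hence $t\eta_t\to\infty$ and $\sum_t\eta_t=\infty$.

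**Size of the error.** Let $D_t=\gamma_t-\gamma^*$. Conditioning on the first $t-1$ samples,

$$\mathbb E_{t-1}\|D_t\|^2\le\|D_{t-1}\|^2-2\eta_tD_{t-1}^T\bar G(\gamma_{t-1})+K\eta_t^2(1+\|D_{t-1}\|^2).$$

Thus $(1+\|D_t\|^2)/\prod_{j\le t}(1+K\eta_j^2)$ is a nonnegative supermartingale, and $\sup_t\|D_t\|<\infty$ almost surely.

Fix $R$, let $A_t=\{\max_{j\le t}\|D_j\|\le R\}$, and put $V_t=\mathbb E[\|D_t\|^2\mathbf 1_{A_t}]$. The same inequality gives

$$V_t\le(1-2m\eta_t)V_{t-1}+K(1+R^2)\eta_t^2.$$

For large $t$ we have $0\le(1-2m\eta_t)\eta_{t-1}\le(1-m\eta_t)\eta_t$, so induction yields $V_t=O(\eta_t)$. In particular, $\sum_tV_t/\sqrt t<\infty$. Since $\Pr(\bigcap_tA_t)\to1$ as $R\to\infty$, these bounds and Kronecker's lemma give

$$\|D_t\|=O_P(\sqrt{\eta_t}),\qquad \sum_{j<t}\|D_j\|^2=o(\sqrt t)\quad\text{almost surely}. \tag{5}$$

Almost sure convergence of the averages follows by Cauchy–Schwarz.

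**Weights.** For $j\ge0$, define $S_j=\sum_{i\ge j}\prod_{l=j+1}^i(I-\eta_lH)$. We claim that the series converges and that $\eta_jS_j\to H^{-1}$.

Take an eigenvalue $\lambda$ of $H$ and a large $j$. Then $P_i=\prod_{l=j+1}^i(1-\lambda\eta_l)$ is positive, and

$$\frac{P_i}{\eta_i}-\frac{P_{i+1}}{\eta_{i+1}}=\Bigl(\lambda+\frac1{\eta_i}-\frac1{\eta_{i+1}}\Bigr)P_i.$$

The bracket tends to $\lambda>0$, so telescoping shows that $\sum_iP_i<\infty$. The decreasing sequence $P_i/\eta_i$ then has limit zero, because $\sum_i\eta_i=\infty$. Summing over $i\ge j$ gives $1/\eta_j=(\lambda+o(1))\sum_{i\ge j}P_i$ as $j\to\infty$. This proves the claim, with convergence for smaller $j$ following from $S_{j-1}=I+S_j(I-\eta_jH)$.

**The limit law.** Write $D_j=(I-\eta_jH)D_{j-1}-\eta_j(\xi_j+\zeta_j+\nu_j)$, where

$$\xi_j=G_j(\gamma^*),\qquad \zeta_j=G_j(\gamma_{j-1})-\xi_j-\bar G(\gamma_{j-1}),\qquad \nu_j=\bar G(\gamma_{j-1})-HD_{j-1}.$$

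Multiplying by $S_j$ and summing gives the exact identity

$$\sum_{j<t}D_j=S_0D_0-S_tD_t-\sum_{j=1}^t\eta_jS_j(\xi_j+\zeta_j+\nu_j).$$

The matrices $\eta_jS_j$ are deterministic and bounded. We bound the terms in turn.

- By (5), the two boundary terms are $O_P(\eta_t^{-1/2})=o_P(\sqrt t)$.
- By (4) and (5), the sum involving $\nu_j$ is $o(\sqrt t)$ almost surely.
- The $\zeta_j\mathbf 1_{A_{j-1}}$ are martingale differences with second moments at most $\mathbb E[\omega(\gamma_{j-1})\mathbf 1_{A_{j-1}}]$. These tend to zero by (5) and bounded convergence, so the weighted sum has second moment $o(t)$. Letting $R\to\infty$, the sum involving $\zeta_j$ is $o_P(\sqrt t)$.
- The $\xi_j$ are i.i.d. and centered, so $\sum_{j\le t}(\eta_jS_j-H^{-1})\xi_j$ has second moment $o(t)$.

Therefore

$$\frac1{\sqrt t}\sum_{j<t}D_j=-H^{-1}\frac1{\sqrt t}\sum_{j=1}^t\xi_j+o_P(1).$$

The covariance of $\xi_j$ is $\Sigma$ or $\Sigma'$, according to the label. The central limit theorem for i.i.d. vectors completes the proof. $\blacksquare$
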